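# The Moving Offset for Agnostic Learning with Partial Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Reductions from $k$-action decision problems to binary classification are usually analyzed by comparing each binary classifier with the Bayes classifier. Real binary learners compete only with a restricted class. We determine which reductions survive this change.

Fix any coding of the actions by binary problems, and suppose that a class of $N$ policies can be accessed only by solving those problems. We show that the best oracle-efficient regret over $T$ rounds is of order $\sqrt{T\ln N}$, $T^{2/3}(\ln N)^{1/3}$ or $T$, and that a simple test on the code decides which. For $k\ge3$, trees and all-pairs have linear regret. Square-root regret is possible exactly when the code contains one-against-all. It is attained by an algorithm that learns a context-dependent reward offset, with no realizability assumption and with nearly optimal dependence on $k$.

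## 1 Introduction

We study whether a binary classification algorithm is enough for learning to act when only the reward of the chosen action is seen.

Suppose that a site must show each visitor one of $k$ items, and that its engineers have a good binary learner. That learner finds nearly the best classifier in its class, which may be far from the best classifier overall. The engineers want the corresponding guarantee for decisions: a policy nearly as good as any policy that their classifiers can describe.

### Problem Definition

Each round proceeds independently as follows.

1. A context $x\in X$ and a reward vector $r\in[0,1]^k$ are drawn from an unknown distribution $D$, and $x$ is shown.
2. An action $a\in\{1,\dots,k\}$ is selected. In the *interactive* case the learner selects it. In the *non-interactive* case a logging policy does, with known probability $p(a\mid x)\ge p_{\min}>0$.
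3. The learner observes $r_a$.

The value of a possibly randomized policy is $\eta(\pi)=\mathbf E[r_{\pi(x)}]$. Given a class $\Pi$, the regret of a policy $\hat\pi$ is $\max_{\pi\in\Pi}\eta(\pi)-\eta(\hat\pi)$. The regret of an interactive learner is $T\max_{\pi\in\Pi}\eta(\pi)$ minus its expected total reward. The problem is *agnostic*: nothing relates $D$ to $\Pi$.

### Existing Approaches

The Offset Tree of Beygelzimer and Langford [1] bounds policy regret by $k-1$ times binary regret, with both measured against the Bayes predictor. If the binary class is restricted, this bound need not tend to zero. Majzoubi et al. [2] obtain regret of order $T^{2/3}$ for a fixed tree by assuming that an optimal classifier is available at every node.

Agnostic $\sqrt T$ regret is attained by Exp4 [3], which enumerates $\Pi$, and by the algorithms of [4, 5], which need a cost-sensitive oracle that optimizes over all $k$ actions jointly. The recent algorithms for adversarial rewards [6, 7] also use cost-sensitive oracles. In particular, [6] passes through binary classification of pairs $(x,a)$ with hypotheses $\mathbf 1(\pi(x)=a)$, but optimizing over that class is again the joint problem. Reductions to regression [8] assume an accurate reward model.

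### Results

A binary reduction is described by a *code*, a matrix that records the answer of each action to each binary question. A column is *full* if every action has a prescribed answer. Our main result, Theorem 6.2, gives the optimal regret for every code. Here $d=\ln N$, and constants depend on the code.

| Full columns of the code | Examples | Optimal regret |
|---|---|---|
| Each action is separated from all the others by a single column | One-against-all | $\Theta(\sqrt{dT})$ |
| Not so, but with the constant vector they span $\mathbb R^k$ | Hadamard codes, ordinal thresholds | $\Theta(d^{1/3}T^{2/3})$ |
| With the constant vector they do not span $\mathbb R^k$ | Trees, all-pairs, short output codes | $\Theta(T)$ |

The upper bounds use $O(T\log T)$ oracle calls. The lower bounds allow $N^{1/6}$ calls, unlimited further computation, and policies outside $\Pi$.

This reverses the picture given by Bayes regret, where trees and all-pairs are consistent and the usual one-against-all reduction is not [9]. We repair one-against-all by replacing the constant offset $1/2$ of [1] with a function $\lambda(x)$, which rises where too many classifiers claim $x$ and falls where too few do.

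Section 3 proves a regret transform with ratio $k$ in which both regrets are relative to restricted classes. It implies that $\Pi$ is efficiently learnable from partial labels if and only if its $k$ one-against-all classes are efficiently learnable. Section 4 adds exploration and obtains regret $O(k\sqrt{T\ln(kNT)})$. Section 5 proves the lower bounds, including bounds on the dependence on $k$. Section 6 treats the remaining codes.

### Related Work

Codes with unspecified entries are due to Allwein, Schapire and Singer [10]. The survey [9] asks for a theory of reductions that respect representation, and our results give one for partial labels. One binary learner per action was used in [11] for separable bandit classification.

The moving offset is a Lagrange multiplier, updated as in dual decomposition. Related ways of combining partial rules appear in prediction with specialists [12] and in outcome indistinguishability [13, 14]. A polynomial version of Section 3 could probably be assembled from the latter, so our main claims of novelty are the interactive reduction and the classification of codes.

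Section 4 takes its induction on variance and its sparsification step from [4, 5]. Hiding one hypothesis among many to defeat an optimization oracle is a familiar device; see [15, 16]. The three rates recall the classification of partial monitoring games [17]. Here, however, the feedback is fixed and only the oracle varies.

## 2 Basic Definitions

Throughout, $k,N\ge2$ and $d=\ln N$. We write $|v|=\sum_a v_a$ for nonnegative vectors, $z_+=\max(z,0)$, and $\operatorname{clip}$ for projection onto $[0,1]$. Empirical averages are denoted by $\hat{\mathbf E}$.

A *code* is a matrix $M\in\{0,1,*\}^{k\times J}$. A column is *full* if it contains no $*$. One-against-all is the identity matrix. A tree has one column per internal node, with $0$ on its left leaves, $1$ on its right leaves and $*$ elsewhere.

**Definition 2.1.** A code is *spanning* if its full columns and the all-ones vector span $\mathbb R^k$. It is *isolating* if, for every action $a$, some full column equals the unit vector $e_a$ or its complement.

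A classifier $h:X\to\{0,1\}$ *represents* $\pi$ on column $j$ if $h(x)=M(\pi(x),j)$ whenever this entry is not $*$.

**Definition 2.2.** An *instance of size $N$* consists of $D$, a nonempty policy class $\Pi$ and binary classes $H_1,\dots,H_J$. Each class has at most $N$ members, and every $\pi\in\Pi$ is represented on each column $j$ by a member of $H_j$. An *oracle call* specifies $j$ and finitely many pairs $(x_i,w_i)\in X\times\mathbb R$. It returns an $h\in H_j$ maximizing $\sum_iw_ih(x_i)$.

A call is thus importance weighted binary classification, with labels $\mathbf 1(w_i>0)$ and importances $|w_i|$. The tie-breaking rule is part of the instance. The learner knows $M,X,N,T$ and may evaluate returned classifiers anywhere. It has no other access to the classes.

The classifiers for different actions may claim overlapping sets of contexts, so we need to convert claims $v\in[0,\infty)^k$ into a distribution $\operatorname{Fill}(v)$. If $|v|\le1$, add $(1-|v|)/k$ to each entry. Otherwise, replace $v_a$ by $\min(v_a,\theta)$, with $\theta$ chosen to make the sum $1$.

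**Lemma 2.3.** *For $p=\operatorname{Fill}(v)$ and all $r\in[0,1]^k$,*
$$p_a\ge\min(v_a,1/k),\qquad \langle p,r\rangle\ge\langle v,r\rangle-(|v|-1)_+ .$$

*Proof.* In the first case $p\ge v$. In the second, $k\theta\ge1$, and $v-p$ is nonnegative with sum $|v|-1$. ∎

We use two standard tools.

*Gradient ascent* [18]. Let $u_1,\dots,u_R$ be concave functions on a closed convex set, with supergradients of norm at most $G$. Projected ascent with step $\xi$ satisfies, for every $z$ in the set,
$$\sum_i\big(u_i(z)-u_i(z_i)\big)\le\frac{\|z-z_1\|^2}{2\xi}+\frac{\xi G^2R}{2}.\tag{1}$$

*Rademacher complexity* [19, Chapter 26]. The expected one-sided uniform deviation of a class is at most twice its Rademacher complexity. This complexity is subadditive over sums of classes, is unchanged by taking convex hulls, and is not increased by composition with a 1-Lipschitz function. For $N$ functions bounded by $B$ and $n$ samples, it is at most $B\sqrt{2\ln N/n}$.

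## 3 The Non-interactive Case

Sections 3 and 4 use the one-against-all code, so $H_a$ contains $\mathbf 1(\pi(\cdot)=a)$ for every $\pi\in\Pi$. In this section the binary learner is arbitrary, and its output need not lie in $H_a$.

### 3.1 The Algorithm

The classifier for action $a$ is paid $r_a-\lambda(x)$ for claiming $x$. We encode this payment by random relabeling, as in agnostic boosting [20].

**Algorithm 1: Moving Offset** (binary learner, logged examples, number of stages $R$)

1. Set $\lambda_1\equiv1/2$.
2. For $i=1,\dots,R$:
   - For each $a$, keep each logged example with action $a$ with probability $p_{\min}/p(a\mid x)$. Label it $1$ with probability $(1+r_a-\lambda_i(x))/2$, and $0$ otherwise. Train $c_{i,a}$ on these examples.
   - Writing $c_i=(c_{i,1},\dots,c_{i,k})$, define
$$\lambda_{i+1}(x)=\operatorname{clip}\Big(\lambda_i(x)+\frac{|c_i(x)|-1}{2k\sqrt R}\Big).$$
3. Return $\hat\pi(x)=\operatorname{Fill}(q(x))$, where $q=\frac1R\sum_ic_i$.

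### 3.2 Regret Analysis

Let $Q_{i,a}$ be the binary distribution obtained by processing a fresh logged example with the offset $\lambda_i$. Its context marginal is that of $D$. With $e(c,Q)$ denoting error rate, define
$$\operatorname{reg}_{i,a}=e(c_{i,a},Q_{i,a})-\min_{h\in H_a}e(h,Q_{i,a}).$$

**Theorem 3.1** (Moving Offset Regret). *For every $D$, every sequence of classifiers and every $\pi\in\Pi$,*
$$\eta(\pi)-\eta(\hat\pi)\le k\,\overline{\operatorname{reg}}+\frac{k}{2\sqrt R},$$
*where $\overline{\operatorname{reg}}$ is the average of the $kR$ numbers $\operatorname{reg}_{i,a}$.*

*Proof.* For any classifiers $c$ and $h$,
$$e(c,Q_{i,a})-e(h,Q_{i,a})=\mathbf E[(h-c)(r_a-\lambda_i)].$$
Take $h=\mathbf 1(\pi=a)$ and sum over $a$. These indicators sum to one, so
$$\sum_a\operatorname{reg}_{i,a}\ge\eta(\pi)-\mathbf E\langle c_i,r\rangle+\mathbf E\big[\lambda_i(|c_i|-1)\big].$$
At each $x$, inequality (1) with comparators $0$ and $1$ gives
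$$\frac1R\sum_i\lambda_i(|c_i|-1)\ge(|q|-1)_+-\frac{k}{2\sqrt R}.$$
Average the first inequality over $i$, substitute the second, and apply Lemma 2.3. ∎

Call a class *efficiently learnable* if expected regret $\varepsilon$ relative to it can be reached in time polynomial in $k$, $1/\varepsilon$ and the input size. The output may lie outside the class.

**Corollary 3.2** (Equivalence). *Under uniform logging, $\Pi$ is efficiently learnable from partial labels if and only if the binary classes $\Pi_a=\{\mathbf 1(\pi(\cdot)=a):\pi\in\Pi\}$ are efficiently learnable, uniformly in $a$. The same holds for any fixed context distribution.*

*Proof.* Given binary learners, apply Theorem 3.1 with $R=\lceil k^2/\varepsilon^2\rceil$, fresh examples at each stage, and binary regret $\varepsilon/(2k)$.

Conversely, given a binary example $(x,y)$, set $r_a=y$ and set all other rewards to $1/2$. Every policy $\pi'$ then has
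$$\eta(\pi')=\tfrac12+\tfrac12\mathbf Ey-\tfrac12\Pr[\mathbf 1(\pi'(x)=a)\ne y].$$
So policy regret $\varepsilon$ yields binary regret $2\varepsilon$. ∎

## 4 The Interactive Reduction

Uniform exploration followed by exploitation would give regret of order $T^{2/3}$. To do better, we pay each classifier a bonus for claiming contexts where its action is rarely played.

### 4.1 The Exploring Offset Algorithm

Let $\mathcal Q=\prod_a\operatorname{conv}(H_a)$. For a sample collected with a randomized policy $p$, let
$$\hat r_a=r_a\mathbf 1(a\text{ was played})/p_a(x).$$

**Algorithm 2: Fit** (sample, exploration level $\gamma$)

1. Start from any $q\in\mathcal Q$.
2. On each example compute
$$\lambda=2\operatorname{clip}\Big(\frac{|q(x)|-1}{k\gamma}\Big),\qquad g_a=\hat r_a+\frac{\gamma}{q_a(x)+\gamma}-\lambda .$$
3. For each $a$, call the oracle to find $h_a\in H_a$ maximizing $\hat{\mathbf E}[h_ag_a]$.
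4. If $\hat{\mathbf E}\langle h-q,g\rangle\le k\gamma/2$, return the policy $x\mapsto\operatorname{Fill}(q(x)+\gamma\mathbf 1)$.
5. Otherwise set $q\leftarrow q+\frac{\gamma^2}{6}(h-q)$ and go to step 2.

**Algorithm 3: Exploring Offset** (horizon $T$)

1. Set $\ell=\ln(5kNT^2)$ and $\gamma_m=2^{-m}/k$. Let $p^0$ be uniform.
2. In epoch $m=0,1,\dots$, play $p^m$ for $\lceil784\ell/\gamma_{m+1}^2\rceil$ rounds. Let $p^{m+1}$ be the output of Fit on these rounds at level $\gamma_{m+1}$. Stop after $T$ rounds in total.

### 4.2 The Exploring Offset Regret Theorem

**Theorem 4.1** (Exploring Offset Regret). *On every one-against-all instance of size $N$, Algorithm 3 has regret $O(k\sqrt{T\ln(kNT)})$. It makes $O(kT\log T)$ oracle calls and otherwise runs in polynomial time.*

**Note.** The theorem applies to every isolating code, since the oracle for a complemented column is obtained by negating the weights.

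For $f\in\mathcal Q$, define the penalized value and its gap by
$$U(f)=\mathbf E\big[\langle f,r\rangle-2(|f|-1)_+\big],\qquad U^*=\max_{\mathcal Q}U,\qquad \Delta(f)=U^*-U(f).$$
The indicator vector of any $\pi\in\Pi$ lies in $\mathcal Q$ and pays no penalty, so $U^*\ge\eta(\pi)\ge0$. Also $U(f)\le1-\mathbf E(|f|-1)_+$. Therefore
$$\mathbf E|f|\le2+\Delta(f).\tag{2}$$

Call a policy $p$ *$\gamma$-exploring* if $p_a(x)\ge\gamma$ everywhere and
$$\mathbf E\sum_a\frac{\gamma f_a}{p_a}\le7\Delta(f)+19k\gamma\qquad\text{for all }f\in\mathcal Q.$$
By (2), the uniform policy is $\gamma$-exploring for every $\gamma\le1/k$.

**Lemma 4.2** (One Epoch). *Let $2\gamma\le1/k$ and $\ell=\ln(5kN/\delta)$. Run Fit at level $\gamma$ on $n\ge784\ell/\gamma^2$ examples from a $2\gamma$-exploring policy $p$. It stops after $O(\gamma^{-2}\log(1/\gamma))$ iterations. With probability at least $1-\delta$, its output $p'$ is $\gamma$-exploring and satisfies $\eta(p')\ge U^*-6k\gamma$.*

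*Proof.* We first prove termination, then two deviation bounds, and then combine these with the stopping rule.

*Termination.* Let $\omega(z)=\int_0^z2\operatorname{clip}((u-1)/(k\gamma))\,du$, and consider the concave function
$$\Psi(q)=\hat{\mathbf E}\Big[\langle q,\hat r\rangle+\gamma\sum_a\ln(q_a+\gamma)-\omega(|q|)\Big].$$
Its derivative in the direction $h-q$ is $G=\hat{\mathbf E}\langle h-q,g\rangle$. Along that segment, the derivative is Lipschitz with constant $k/\gamma+2k^2/(k\gamma)=3k/\gamma$.

If $G>k\gamma/2$, the step $\alpha=\gamma^2/6$ therefore raises $\Psi$ by at least $\alpha(G-k\gamma/4)\ge\alpha G/2$. By concavity and the choice of $h$, we have $G\ge\max\Psi-\Psi(q)$. So each step multiplies this gap by at most $1-\alpha/2$. The gap is initially at most $1/(2\gamma)+3k\le2/\gamma$, and is at least $\alpha k\gamma/4$ whenever a step is taken. The iteration bound follows.

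*Deviation of values.* Let $\hat U(f)=\hat{\mathbf E}[\langle f,\hat r\rangle-2(|f|-1)_+]$.

For $h\in H_a$, the variable $Z=h\hat r_a$ lies in $[0,1/(2\gamma)]$, has mean $\mathbf E[hr_a]$, and satisfies $\mathbf EZ^2\le\mathbf E[h/p_a]$. Apply the exponential Markov inequality with parameter $\gamma/28$, using $e^u\le1+u+u^2$ for $|u|\le1$. Except with probability $2\delta/5$, for all $a$ and $h$,
$$|\hat{\mathbf E}Z-\mathbf EZ|\le\frac{\gamma}{28}\mathbf E\frac h{p_a}+\frac{28\ell}{\gamma n}\le\frac\gamma{28}\Big(\mathbf E\frac h{p_a}+1\Big).$$
This extends to convex combinations. Summing over $a$ and using that $p$ is $2\gamma$-exploring gives
$$\big|\hat{\mathbf E}\langle f,\hat r\rangle-\mathbf E\langle f,r\rangle\big|\le\tfrac18\Delta(f)+\tfrac57k\gamma .$$

The functions $(|f|-1)_+$ take values in $[0,k]$ and have Rademacher complexity at most $k\sqrt{2d/n}$. By McDiarmid's inequality, except with probability $2\delta/5$, their averages all deviate by at most $4k\sqrt{\ell/n}\le k\gamma/7$. Hence
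$$|\hat U(f)-U(f)|\le\tfrac18\Delta(f)+k\gamma\qquad\text{for all }f\in\mathcal Q.\tag{3}$$

*Deviation of bonuses.* For the final $q$, let $V(f)=\mathbf E\sum_a\gamma f_a/(q_a+\gamma)$, and let $\hat V$ be its empirical version.

Put $s=\lceil1/\gamma\rceil$. Consider the functions $Y=\gamma h/(\tilde q+\gamma)\in[0,1]$, where $h\in H_a$ and $\tilde q$ is an average of $s$ members of $H_a$. There are at most $kN^{s+1}$ of them. By the multiplicative Chernoff bound, except with probability $\delta/5$, they all satisfy
$$\mathbf EY\le2\hat{\mathbf E}Y+2(s+1)\ell/n\le2\hat{\mathbf E}Y+\gamma .$$

Now form $\tilde q$ from $s$ independent draws from the mixture $q_a$. At each $x$, the variable $s\tilde q(x)$ is binomial, so the mean of $1/(\tilde q(x)+1/s)$ is at most $1/q_a(x)$. Together with Jensen's inequality, this gives
$$\frac1{q_a+\gamma}\le\mathbf E_{\tilde q}\frac1{\tilde q+\gamma}\le\min\Big(\frac1\gamma,\frac1{q_a}\Big)\le\frac2{q_a+\gamma}.$$
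Average the bound for $Y$ over $\tilde q$ and over $h$ drawn from $f_a$, and sum over $a$. We obtain
$$V(f)\le4\hat V(f)+k\gamma\qquad\text{for all }f\in\mathcal Q.\tag{4}$$

*The stopping rule.* At termination, $\hat{\mathbf E}\langle f-q,g\rangle\le k\gamma/2$ for all $f\in\mathcal Q$. Pointwise,
$$\lambda(|f|-1)\le2(|f|-1)_+,\qquad \lambda(|q|-1)\ge2(|q|-1)_+-\frac{k\gamma}2,\qquad \sum_a\frac{\gamma q_a}{q_a+\gamma}\le k\gamma .$$
Substituting the definition of $g$ yields
$$\hat U(f)+\hat V(f)\le\hat U(q)+2k\gamma .\tag{5}$$

Take $f$ to be a maximizer of $U$. Then (3) and (5) give $\frac78\Delta(q)\le4k\gamma$. By Lemma 2.3,
$$\eta(p')\ge U(q)-k\gamma\ge U^*-6k\gamma .$$

For general $f$, (3) and (5) give $\hat V(f)\le\frac98\Delta(f)+4k\gamma$, so (4) gives $V(f)\le\frac92\Delta(f)+17k\gamma$. Lemma 2.3 shows that $p'_a\ge\gamma$ and $1/p'_a\le1/(q_a+\gamma)+k$. Using (2),
$$\mathbf E\sum_a\frac{\gamma f_a}{p'_a}\le V(f)+k\gamma\big(2+\Delta(f)\big)\le7\Delta(f)+19k\gamma .\qquad∎$$

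The last step explains why Fill caps the largest claims. Overlaps need not vanish in the agnostic setting, and rescaling all the claims could reduce small exploration probabilities by a factor of order $k$.

*Proof of Theorem 4.1.* Apply Lemma 4.2 inductively with $\delta=1/T^2$. All epochs succeed except with probability $1/T$, and failure contributes at most $1$ to the regret. On success, a round of epoch $m$ has regret at most $6k\gamma_m$; this is trivial for $m=0$.

Epoch lengths grow geometrically, so a round $t$ in epoch $m$ has $\gamma_m=O(\sqrt{\ell/t})$. Summing over $t$ gives the regret bound. A completed epoch of length $n$ causes $O(kn\log n)$ calls, which gives the bound on calls. ∎

**Corollary 4.3** (Sample Complexity). *From $n$ uniformly logged examples, polynomially many oracle calls yield, with probability $1-\delta$, a policy with regret at most $168k\sqrt{\ln(5kN/\delta)/n}$.*

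*Proof.* Use Lemma 4.2 with $\gamma=28\sqrt{\ell/n}$. If $2\gamma>1/k$, the bound is trivial. ∎

## 5 Lower Bounds

We plant one good policy among $N$ random ones. If each of its columns, taken alone, says little about the observed rewards, then the oracle is unlikely ever to return it.

### 5.1 Hiding a Policy

Let $P$ be a distribution of triples $(A,b,\mu)\in\{1,\dots,k\}\times\{0,1\}^J\times[0,1]^k$ such that $b_j=M(A,j)$ whenever that entry is not $*$. Given the triple, let each $r_a$ be Bernoulli with mean $\mu_a$. Define
$$\chi_{j,a}=\max_{y\in\{0,1\}}\sum_{v\in\{0,1\}}\frac{\big(P(b_j=v\mid r_a=y)-P(b_j=v)\big)^2}{P(b_j=v)},$$
omitting values of $y$ and $v$ that have probability zero.

For a horizon or sample size $T$, build a random instance as follows.

1. Contexts are uniform on a set $X$ of size $NT^2$.
2. For each $i\le N$ and $x\in X$, draw $(A_i(x),b_i(x),\mu_i(x))$ independently from $P$.
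3. Set $\Pi=\{A_i\}_{i\le N}$ and $H_j=\{b_{i,j}\}_{i\le N}$. The oracle breaks ties by least index.
4. Draw $I$ uniformly from $\{1,\dots,N\}$. Rewards at $x$ are Bernoulli with means $\mu_I(x)$.

Along with each answer, the oracle may reveal its index $i$ and all of $A_i$ and $b_i$.

The *shadow run* of a learner uses the same instance and random coins as the real run, but its oracle maximizes only over $i\ne I$. Call the shadow run *light* if its actions satisfy $\sum_t\chi_{j,a_t}\le d/4$ for every $j$.

**Lemma 5.1** (Hiding). *Suppose that the learner always makes at most $Q\le N^{1/6}$ calls. With probability at least $1-2N^{-1/8}$, the contexts are distinct and, if the shadow run is light, the two runs coincide.*

*Proof.* A context repeats with probability at most $1/N$. Condition on there being no repeat.

Let $F_c$ be the event that the shadow run makes a $c$-th call and that the real oracle would answer this call with index $I$. The runs coincide unless some $F_c$ occurs. At the first such $c$, the real run receives $I$.

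Introduce a null experiment, with probabilities $\Pr_0$, in which the rewards come from a further independent copy $\mu_0$. There $I$ is independent of the real run, which receives at most $Q$ indices. Hence $\Pr_0(F_c)\le Q/N$.

Let $\mathcal T$ record $I$, all $(A_i,b_i)$ with $i\ne I$, the coins of the learner and logger, the contexts, and the rewards $y_t$ observed in the shadow run. It has the same distribution in both experiments. Given $\mathcal T$, the column $j$ of call $c$ is fixed, and $F_c$ depends only on the function $b_{I,j}$.

Under the null, the values $b_{I,j}(x)$ are conditionally independent with their prior law. They are also conditionally independent in the actual experiment, because the likelihood of the observed rewards factors over the distinct contexts. Their law there is $P(b_j\mid r_{a_t}=y_t)$ at an observed context $x_t$, and the prior elsewhere.

The likelihood ratio between these two product laws has second moment at most $\prod_t(1+\chi_{j,a_t})$. On a light run this is at most $N^{1/4}$. By Cauchy–Schwarz, a light $\mathcal T$ satisfies
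$$\Pr(F_c\mid\mathcal T)\le N^{1/8}\sqrt{{\Pr}_0(F_c\mid\mathcal T)} .$$
Jensen's inequality and a sum over $c$ bound the probability that the shadow run is light and some $F_c$ occurs by $QN^{1/8}\sqrt{Q/N}\le N^{-1/8}$. ∎

Below we bound regret on average over the random instance, which implies the same bound on some fixed instance.

### 5.2 Dependence on the Horizon

**Theorem 5.2** (Non-spanning Codes). *If $M$ is not spanning, there is $c_M>0$ such that, for all sufficiently large $N$ and all $T$, every learner making at most $N^{1/6}$ calls has regret at least $c_MT$ on some instance of size $N$.*

*Proof.* Choose $u\ne0$ orthogonal to the all-ones vector and to every full column, with $\|u\|_1\le1/4$. Write $u(S)=\sum_{a\in S}u_a$. To define $P$, draw a uniform sign $\sigma$ and set
$$P(A=a\mid\sigma)=\frac{1+\sigma u_a}{k},\qquad \mu_a=\frac{1+\sigma u_a}{2}.$$

For a full column, orthogonality makes $b_j$ independent of $\sigma$. For any other column, let $S$ be its set of ones and $F\ne\emptyset$ its set of stars. When $A\in F$, set $b_j=1$ with probability
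$$\frac{1/4-\sigma u(S)}{\#F+\sigma u(F)}\in[0,2/3].$$
Then $P(b_j=1\mid\sigma)=(\#S+1/4)/k$, so $b_j$ is again independent of $\sigma$. Thus every $\chi_{j,a}$ is zero, and every shadow run is light.

The planted policy has expected value $1/2+g$, where $g=\|u\|_2^2/(2k)$. At a new context, every action of the shadow run has expected reward $1/2$. By Lemma 5.1, the real regret is at least $T(g-3N^{-1/8})$. This is at least $gT/2$ for large $N$. ∎

**Theorem 5.3** (Non-isolating Codes). *Let $k\ge3$ and suppose that $M$ is not isolating. For sufficiently large $N$ and $T\ge k^3d$, every learner making at most $N^{1/6}$ calls has regret $\Omega(d^{1/3}T^{2/3}/k)$ on some instance of size $N$. This holds even when $\Pi$ contains a Bayes optimal policy.*

*Proof.* Say that no full column is $e_k$ or its complement. We can fill in all stars while preserving this property. Indeed, a column with a star has two completions that differ in one entry, and they cannot both be forbidden. Let $b$ be row $A$ of the completed code.

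Put $\alpha=(d/T)^{1/3}\le1/k$. Let $A=k$ with probability $\alpha$, and otherwise let $A$ be uniform on the other actions. Set
$$\mu_a=\tfrac34\quad(a<k),\qquad \mu_k=\tfrac12+\tfrac12\mathbf 1(A=k).$$
The planted policy is optimal at every context. The gap in mean reward is $1/4$ if exactly one of $A$ and the played action equals $k$, and is zero otherwise.

We have $\chi_{j,a}=0$ for $a<k$, and also for constant columns. Any other column takes both values among the actions below $k$, so each value of $b_j$ has probability at least $(1-\alpha)/(k-1)\ge1/k$. Conditioning on $r_k$ changes the probability of $A=k$ by at most $\alpha$, and does not change the law of $A$ given $A\ne k$. Hence $\chi_{j,k}\le2k\alpha^2$.

Halt the learner after it has played action $k$
$$m=\Big\lfloor\frac{d}{8k\alpha^2}\Big\rfloor=\Big\lfloor\frac{\alpha T}{8k}\Big\rfloor$$
times. This only lowers its total gap, and makes its shadow run light.

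That run contains either $m$ plays of action $k$ or at least $T/2$ other plays. With distinct contexts, $A_I(x_t)$ is independent of the past and of $a_t$. Apply Chernoff bounds to the first $m$ plays of action $k$ and to the first $\lceil T/2\rceil$ other plays, extending each sequence by independent draws if necessary. Except with probability $e^{-m/12}+e^{-\alpha T/16}$, the total gap is at least
$$\tfrac14\min(m/3,\ \alpha T/4)=m/12 .$$
Since $\alpha T\ge k^2d$, this failure probability and that of Lemma 5.1 sum to less than $1/2$ for large $N$. The real regret is therefore at least $m/24$. ∎

### 5.3 Dependence on the Number of Actions

With a joint cost-sensitive oracle, $n$ uniformly logged examples give regret $O(\sqrt{kd/n})$. Corollary 4.3 has an extra factor of $\sqrt k$. No code avoids it, however many columns it has.

**Theorem 5.4** (Non-interactive Lower Bound). *For every code, all $N$ above an absolute constant, and $n\ge k^2d$, every learner using $n$ uniformly logged examples and at most $N^{1/6}$ calls has expected regret $\Omega(k\sqrt{d/n})$ on some instance of size $N$.*

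*Proof.* Replace the stars by zeros. Let $A$ be uniform, let $b$ be row $A$, and set
$$\mu_a=\tfrac12+\varepsilon\mathbf 1(A=a),\qquad \varepsilon=k\sqrt{d/(128n)}.$$

Consider a nonconstant column whose set $S$ of ones has density $\beta$. Then
$$\operatorname{Cov}(b_j,r_a)=\frac\varepsilon k\big(\mathbf 1(a\in S)-\beta\big).$$
Each reward value has probability at least $1/4$, so $\chi_{j,a}\le16\operatorname{Cov}(b_j,r_a)^2/(\beta(1-\beta))$. Summing gives $\sum_a\chi_{j,a}\le16\varepsilon^2/k$.

Except with probability $ke^{-n/(3k)}\le N^{-1/3}$, each action is logged at most $2n/k$ times. The shadow run is then light, since $32n\varepsilon^2/k^2=d/4$.

The shadow output is independent of $A_I(x)$ at every unlogged $x$, so its expected regret is at least $\varepsilon(1-1/k)(1-1/N)$. All regrets lie in $[0,\varepsilon]$. By Lemma 5.1, the real expected regret is at least $\varepsilon/4$ for large $N$. ∎

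The last bound is a consequence of the classical bandit lower bound and places no limit on calls.

**Proposition 5.5.** *For every code, if $d\ge\ln k$ and $T\ge2kd$, the worst-case regret is $\Omega(\sqrt{kdT/\ln k})$. For one-against-all, if $k\ge6$, $d\ge12\ln^2k$ and $T\ge k^2d$, it is $\Omega(k\sqrt{dT/\ln k})$.*

*Proof.* Take $n\le T/k$ equally likely contexts. Each has an independent, uniformly random best action with mean $1/2+\varepsilon$, where $\varepsilon=\frac18\sqrt{kn/T}$. All other actions have mean $1/2$. By [3, Appendix A], in $t$ visits to a context the expected fraction of plays of its best action is at most
$$\frac1k+\frac12\sqrt{-\frac tk\ln(1-4\varepsilon^2)}.$$
This is below $4/5$ when $t\le4T/n$. By Markov's inequality, contexts with that few visits account for at least half the rounds in expectation. So the regret against the optimal policy $\pi^*$ is at least $\varepsilon T/10$.

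For the first claim, take $n=\lfloor d/\ln k\rfloor$, let $\Pi$ contain all policies, and replace the stars by zeros.

For the second, take $s=\lfloor d/(6\ln k)\rfloor$ and $n=ks$. Let each $H_a$ consist of all sets of at most $6s$ contexts, of which there are at most $(ek/6)^{6s}\le N$. These classes do not depend on $\pi^*$, and they represent $\Pi=\{\pi^*\}$ except with probability $k2^{-6s}\le1/20$. Discarding that event loses at most $\varepsilon T/20$ of the regret. ∎

## 6 Analysis of Other Codes

It remains to give an algorithm for codes that span but do not isolate. The indicator of each action is then a signed combination of binary classifiers, and we use one offset per action.

**Theorem 6.1** (Spanning Codes). *For every spanning code and $T\ge d$, some learner makes $O_M(T)$ calls and has regret $O_M(d^{1/3}T^{2/3})$ on every instance of size $N$.*

*Proof.* Choose coefficients with $\mathbf 1(a'=a)=w_{a0}+\sum_jw_{aj}M(a',j)$, where $j$ ranges over the full columns. Let
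$$G_a=\Big\{w_{a0}+\sum_jw_{aj}h_j:\ h_j\in H_j\Big\}.$$
This class has at most $N^J$ members, is bounded by a constant depending on $M$, and contains $\mathbf 1(\pi=a)$ for every $\pi\in\Pi$. A weighted sum can be maximized over it with at most $J$ calls.

For $q\in\prod_a\operatorname{conv}(G_a)$, define
$$W(q)=\mathbf E\big[\langle q,r\rangle-(|q_+|-1)_+\big].$$
Rewards are nonnegative, so Lemma 2.3 gives $\eta(\operatorname{Fill}(q_+))\ge W(q)$.

Explore uniformly for $n$ rounds, and let $\hat W$ be the empirical version of $W$ with $\hat r$ in place of $r$. The Rademacher rules of Section 2, with contraction applied to each positive part, give
$$\mathbf E\sup_q\big(\hat W(q)-W(q)\big)=O_M(\sqrt{d/n}).$$

Keep an offset vector $\nu\in[0,1]^k$ on each example. For $i=1,\dots,n$, choose $q_i\in\prod_aG_a$ maximizing $\hat{\mathbf E}\langle q_i,\hat r-\nu_i\rangle$. Then, on each example, take a projected ascent step of size $n^{-1/2}$ on
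$$u_i(\nu)=\langle\nu,q_i\rangle-\max_a\nu_a .$$
Comparing $q_i$ with the indicator vector of any $\pi\in\Pi$ shows that
$$\hat{\mathbf E}\big[\langle q_i,\hat r\rangle-u_i(\nu_i)\big]\ge\hat{\mathbf E}\,\hat r_{\pi(x)} .$$

Let $q$ be the average of the $q_i$. Apply (1) with the comparators $0$ and $(\mathbf 1(q_a>0))_a$. On each example, the average of $u_i(\nu_i)$ is at least $(|q_+|-1)_+-O_M(n^{-1/2})$. Hence
$$\hat W(q)\ge\hat{\mathbf E}\,\hat r_{\pi(x)}-O_M(n^{-1/2}).$$

It follows that $\operatorname{Fill}(q_+)$ has expected regret $O_M(\sqrt{d/n})$. Play it in all remaining rounds, and take $n=\lceil d^{1/3}T^{2/3}\rceil$. ∎

**Theorem 6.2** (Trichotomy). *For every code $M$ there is a constant $C$ with the following property. Let $N\ge C$ and $C\ln N\le T\le N^{1/7}$. Among learners making at most $N^{1/6}$ oracle calls, the minimax regret over instances of size $N$ is*
$$\begin{cases}\Theta_M\big(\sqrt{T\ln N}\big)&\text{if $M$ is isolating,}\\[2pt] \Theta_M\big(T^{2/3}(\ln N)^{1/3}\big)&\text{if $M$ is spanning but not isolating,}\\[2pt] \Theta_M(T)&\text{if $M$ is not spanning.}\end{cases}$$
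*Each rate is attained with $O_M(T\log T)$ calls.*

*Proof.* In this range $\ln(kNT)=O_M(d)$, and $O_M(T\log T)$ calls fit within the budget. The first case is Theorem 4.1 with Proposition 5.5. The second can occur only for $k\ge3$, and is Theorem 6.1 with Theorem 5.3. The third is Theorem 5.2. ∎

The examples in the introduction follow directly. For $k\ge3$, a tree has just one full column, at its root, and all-pairs has none. No code with fewer than $k-1$ columns spans. Hadamard codes with $k\ge4$ and ordinal thresholds with $k\ge3$ span without isolating. So does one-against-all with one column removed, for $k\ge3$. That column is determined by the others, yet losing its oracle raises the regret from $\sqrt T$ to $T^{2/3}$.

## 7 Discussion

Binary classification suffices for agnostic learning with partial labels, including exploration at the $\sqrt T$ rate. To reach that rate, the binary learner must be asked, for each action, where to play that action. Corollary 3.2 shows that any efficient agnostic policy learner already learns these classes.

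The $T^{2/3}$ and linear lower bounds concern oracle access. Exp4 has regret $O(\sqrt{kT\ln N})$ on the same instances by reading all of $\Pi$, and particular classes may have structure that an algorithm can exploit directly. The bounds are also compatible with the Offset Tree theorem, which measures binary regret against the Bayes classifier.

Our policies evaluate polynomially many classifiers, so they lack the $O(\log k)$ prediction time of the Offset Tree. We leave open the best possible prediction time, the exact dependence of the interactive constants on the code, and the extension to adversarial rewards.

## References

[1] A. Beygelzimer and J. Langford. The Offset Tree for learning with partial labels. KDD, 2009. arXiv:0812.4044.

[2] M. Majzoubi, C. Zhang, R. Chari, A. Krishnamurthy, J. Langford and A. Slivkins. Efficient contextual bandits with continuous actions. NeurIPS, 2020.

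[3] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.

[4] M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin and T. Zhang. Efficient optimal learning for contextual bandits. UAI, 2011.

[5] A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li and R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.

[6] G. Buzaglo and E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

[7] K. Banihashem and M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.

[8] D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[9] A. Beygelzimer, H. Daumé III, J. Langford and P. Mineiro. Learning reductions that really work. arXiv:1502.02704, 2015.

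[10] E. Allwein, R. Schapire and Y. Singer. Reducing multiclass to binary: a unifying approach for margin classifiers. JMLR, 2000.

[11] A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei and C. Zhang. Bandit multiclass linear classification: efficient algorithms for the separable case. ICML, 2019.

[12] Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. STOC, 1997.

[13] P. Gopalan, L. Hu, M. Kim, O. Reingold and U. Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.

[14] M. Kim and J. Perdomo. Making decisions under outcome performativity. ITCS, 2023.

[15] E. Hazan and T. Koren. The computational power of optimization in online learning. STOC, 2016.

[16] P. Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.

[17] G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. Mathematics of Operations Research, 2014.

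[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[19] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[20] A. Kalai and V. Kanade. Potential-based agnostic boosting. NIPS, 2009.
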